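# ONE MEASURE, $k$ HYPOTHESES: INSTANCE-OPTIMAL GENERALIZATION BOUNDS FROM $V_\alpha$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much a learning algorithm can overfit depends both on the information it extracts from the data and on the problem it is solving. We determine this amount, to first order, when information is measured by the correlation measure $V_\alpha$. Let $\Delta_k$ be the largest expected uniform deviation over any $k$ hypotheses, and let $\alpha'$ be the Hölder conjugate of $\alpha$. We first show that the known $V_\alpha$ generalization bound is the case $k=1$ of a family of bounds valid for arbitrary losses. Our main result is that, for every $\alpha>1$ and $\varepsilon>0$, and for every problem with loss in $[0,1]$, the worst generalization error subject to $V_\alpha\le v$ lies between $\Delta_k$ and $(1+\varepsilon)\Delta_k+C/n$, where $k=\lfloor(v-1)^{\alpha'}\rfloor$. This holds for all $v\ge C$, and $C$ depends only on $\alpha$ and $\varepsilon$. The proof uses noise sensitivity to show that $\Delta_k$ grows slowly in $k$. Examples show that neither error term can be removed.

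## 1 INTRODUCTION

Uniform convergence charges a learning algorithm for every hypothesis it could have returned. Information-theoretic analysis charges it only for the dependence between its output $W$ and the training sample $S$. The standard example is the bound $\sqrt{2\sigma^2I(S;W)/n}$ of Xu & Raginsky (2017) for $\sigma^2$-subgaussian losses, later refined through individual samples (Bu et al., 2020) and supersamples (Steinke & Zakynthinou, 2020).

Other dependence measures lead to other guarantees. These include power divergences (Jiao et al., 2017), Sibson information and maximal leakage (Esposito et al., 2021), Orlicz-space quantities (Chu & Raginsky, 2023), and general $f$-divergences (Y. Liu et al., 2026). Our starting point is Theorem 3.1 of *One Measure, Many Bounds* (Anonymous), which also appears as Theorem 1 of Momeni Hamaneh et al. (2026). In terms of the measure $V_\alpha$ of Mojahedian et al. (2019), it states that

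$$\overline{\mathrm{gen}}\le \sup_{w}\|L_S(w)-L_\mu(w)\|_{\alpha'}\cdot V_\alpha(S;W). \tag{1}$$

Inequality (1) and the Xu–Raginsky bound examine one hypothesis at a time. They cannot tell whether different hypotheses overfit on the same samples, so they can be very loose on a given problem.

Chaining brings in the geometry of the class (Asadi et al., 2018; Clerico et al., 2022), as does lossy compression (Sefidgaran et al., 2022). The closest two-sided results we know are due to J. Liu (2025; 2026). For Gaussian processes under a mutual information constraint, they identify the worst case with a truncated rate-distortion integral, up to universal constants. De et al. (2024) study the related problem of approximating a Gaussian supremum using few indices. We work under a $V_\alpha$ constraint and obtain a two-sided result with leading constant one, for every bounded empirical process and every sample size.

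**Contributions.**

1. **A Finite-Subclass Bound for Arbitrary Losses:** Theorem 3.1 gives one bound for each integer $k\ge1$. The case $k=1$ is (1).

2. **The Optimal Bound for Every Bounded Problem:** Theorem 3.2 determines the worst generalization error at a large $V_\alpha$ budget, up to a factor $1+\varepsilon$ and an additive $O(1/n)$. No bound that depends on the algorithm only through this budget can improve on it by more than these errors, whatever it uses about the distribution and the loss. The result also covers $V_\alpha(W;S)$, Sibson information and maximal leakage, and it extends to subgaussian losses.

3. **A Two-Sided Variance-Based Bound:** For $\alpha=2$, Theorem 4.1 locates the worst case within $1/(2\sqrt n)$ at every budget.

4. **A Slow-Growth Theorem:** Theorem 5.1 shows that, up to an additive $O(1/n)$, the quantity $\Delta_k$ eventually grows more slowly than any fixed power of $k$, uniformly over bounded problems.

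Section 2 fixes notation and Section 3 states the main bounds. Section 4 treats particular values of $\alpha$, and Section 5 presents the slow-growth theorem. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

## 2 PRELIMINARIES

We recall the learning model and the correlation measure, and then define the quantity in which our bounds are expressed.

### 2.1 STATISTICAL LEARNING SETUP

A *learning problem* consists of a distribution $\mu$ on $\mathcal Z$, a hypothesis space $\mathcal W$, a jointly measurable loss $\ell(w,z)$, and a sample size $n$. An algorithm is a kernel $P_{W|S}$ applied to $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. Write

$$L_\mu(w)=\mathbb E\,\ell(w,Z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad X_w(S)=L_\mu(w)-L_S(w).$$

The generalization error is $\overline{\mathrm{gen}}=\mathbb E X_W(S)$, which we assume exists. We also assume $\sup_w\mathbb E|X_w|<\infty$, since otherwise (1) is vacuous. Bounds on $-\overline{\mathrm{gen}}$ follow by replacing $\ell$ with $1-\ell$.

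Norms are taken over $S\sim\mu^{\otimes n}$ unless stated otherwise. For $\alpha\in[1,\infty]$ we abbreviate the Hölder conjugate by $p=\alpha'$.

### 2.2 THE $V_\alpha$ CORRELATION MEASURE

Let $r=dP_{S,W}/d(P_S\otimes P_W)$. Then

$$V_\alpha(S;W)=\int\|r(\cdot,w)-1\|_{L_\alpha(P_S)}\,P_W(dw),\qquad U_\alpha(S;W)=\int\|r(\cdot,w)\|_{L_\alpha(P_S)}\,P_W(dw).$$

Both are set to $+\infty$ if $r$ does not exist. Exchanging the two variables defines $V_\alpha(W;S)$ and $U_\alpha(W;S)$. By the triangle inequality, $V_\alpha\le1+U_\alpha$ and $U_\alpha\le1+V_\alpha$.

For a fixed problem, the best possible bound at budget $v$ is

$$G_\alpha(v)=\sup\{\overline{\mathrm{gen}}:\ V_\alpha(S;W)\le v\}.$$

### 2.3 THE FINITE-SUBCLASS PROFILE

For a list $\mathbf w=(w_1,\dots,w_k)$, with repetitions allowed, let $F_{\mathbf w}=\max_jX_{w_j}$. Set $F_\emptyset=0$. Let $\mathbf w^{-j}$ be the list with entry $j$ deleted, and put $h_j=F_{\mathbf w}-F_{\mathbf w^{-j}}$. On each sample at most one $h_j$ is nonzero.

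**Definition 2.1.** *The profile and the top gap of a learning problem are*

$$\Delta_k=\sup_{\mathbf w\in\mathcal W^k}\mathbb EF_{\mathbf w},\qquad \Gamma_{k,p}=\sup_{\mathbf w\in\mathcal W^k}\Big\|\sum_{j=1}^k|h_j|\Big\|_p .$$

Thus $\Delta_1=0$ and $\Gamma_{1,p}=\sup_w\|X_w\|_p$. For $k\ge2$, the sum $\sum_j|h_j|$ is the difference between the largest and second largest of the $X_{w_j}$.

**Lemma 2.1.** *The rule that outputs the first maximizer of $X_{w_j}(S)$ in a list $\mathbf w\in\mathcal W^k$ has $\overline{\mathrm{gen}}=\mathbb EF_{\mathbf w}$. It satisfies $U_\alpha(S;W)=U_\alpha(W;S)\le k^{1/p}$ and $V_2(S;W)\le\sqrt{k-1}$.*

*Proof.* Let $q_1,\dots,q_m>0$, with $m\le k$, be the probabilities of its distinct outputs. The rule is deterministic, so both versions of $U_\alpha$ equal $\sum_jq_j^{1/\alpha}\le k^{1/p}$. Also $V_2(S;W)=\sum_j\sqrt{q_j(1-q_j)}\le\sqrt{m-1}$ by Cauchy–Schwarz. $\square$

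## 3 THE FINITE-SUBCLASS BOUND

Lemma 2.1 shows that a budget of about $k^{1/p}$ lets an algorithm choose freely among $k$ hypotheses. We now show that it allows little more.

### 3.1 A BOUND FOR ARBITRARY LOSSES

**Theorem 3.1.** *For every learning problem, every algorithm, every $\alpha\in[1,\infty]$ and every integer $k\ge1$,*

$$\overline{\mathrm{gen}}\le\Delta_k+\frac{\Gamma_{k,p}}{k^{1/p}}\,V_\alpha(S;W), \tag{2}$$

*whenever the quantities on the right are finite.*

The proof, in Appendix A, places $W$ in a list with $k-1$ independent hypotheses. Such auxiliary draws are familiar from Maurey's empirical method (Pisier, 1981) and from channel simulation (Harsha et al., 2010).

**Remark** (The Trade-off in $k$). *At $k=1$, inequality (2) is exactly (1). A larger $k$ costs $\Delta_k$ but divides the correlation by $k^{1/p}$. Once $k\ge V_\alpha^p$, the bound is at most $\Delta_k+\Gamma_{k,p}$, and the linear factor $V_\alpha$ has disappeared.*

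### 3.2 THE OPTIMAL BOUND FOR BOUNDED LOSSES

Our main theorem shows that the profile alone gives the answer to first order. For an integer $d\ge2$, put

$$\varepsilon_d=\frac{20\,p\,(10+\ln d)^2}{d}.$$

**Theorem 3.2.** *Suppose $\ell$ takes values in $[0,1]$. Let $\alpha\in(1,\infty]$, $v\ge3$ and $k=\lfloor(v-1)^p\rfloor$. Let $d$ satisfy $\varepsilon_d\le1$ and $40^d\le k$. Then every algorithm with $\min\{V_\alpha(S;W),V_\alpha(W;S)\}\le v$ satisfies*

$$\overline{\mathrm{gen}}\le(1+\varepsilon_d)\,\Delta_k+\frac{\varepsilon_d\,d^2}{n}. \tag{3}$$

*Conversely, on the same problem there are algorithms with both $V_\alpha(S;W)\le v$ and $V_\alpha(W;S)\le v$ whose generalization error is arbitrarily close to $\Delta_k$.*

The proof is in Appendix C.

**Remark** (Instance Optimality). *Since $\varepsilon_d\to0$, for every $\alpha>1$ and $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that every problem with loss in $[0,1]$ satisfies*

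$$\Delta_k\le G_\alpha(v)\le(1+\varepsilon)\Delta_k+\frac Cn\qquad\text{for all }v\ge C.$$

*Hence $G_\alpha(v)/\Delta_k\to1$ along any sequence of problems and budgets with $v\to\infty$ and $n\Delta_k\to\infty$. The last condition is mild. If $\mu$ and $\ell$ are fixed and some two hypotheses have a loss difference of positive variance, then $\Delta_k\ge\Delta_2=\Omega(n^{-1/2})$.*

**Remark** (The Reversed Measure). *The version of (1) with $V_\alpha(W;S)$ carries the factor $\sup_s\|X_W(s)\|_{L_p(P_W)}$, which need not decay with $n$. Theorem 3.2 shows that, to first order, the two versions of $V_\alpha$ give the same guarantee.*

Small budgets are covered up to constant factors by the next result, proved in Appendix D.

**Corollary 3.1.** *Suppose $\ell$ takes values in $[0,1]$. For $\alpha>1$, $v>0$ and $k=\max\{2,\lceil v^p\rceil\}$,*

$$\tfrac13\min\{v,1\}\,\Delta_k\le G_\alpha(v)\le11p\,\min\{v,1\}\,\big(\Delta_k+\tfrac1n\big).$$

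### 3.3 EXTENSION TO SUBGAUSSIAN LOSSES

Truncation preserves the leading term and adds a logarithmic factor to the remainder. The proof is also in Appendix D.

**Corollary 3.2.** *Theorem 3.2 remains true when $\ell(w,Z)$ is $\sigma^2$-subgaussian for every $w$, with (3) replaced by*

$$\overline{\mathrm{gen}}\le(1+\varepsilon_d)\,\Delta_k+\frac{6\,\varepsilon_d\,d^2\,\sigma\sqrt{p\ln(n(1+v))}}{n}.$$

## 4 SPECIAL CASES OF $\alpha$

We now relate these results to bounds based on mutual information, variance and maximal leakage.

### 4.1 The $\alpha=1$ Case: Total Variation and Mutual Information

Theorem 3.1 holds at $\alpha=1$, but $V_1\le2$, so there is no large-budget regime. The useful comparison with mutual information goes through $\alpha>1$.

Sibson's information is $I_\alpha(S;W)=p\ln U_\alpha(S;W)$, and it dominates $I(S;W)$ (Verdú, 2015). The Xu–Raginsky bound therefore gives

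$$G_\alpha(v)\le\sqrt{2\sigma^2p\ln(1+v)/n}. \tag{4}$$

For large $v$ this is already much better than (1). To first order, it is what one obtains by replacing $\Delta_k$ with its union-bound estimate $\sqrt{2\sigma^2\ln k/n}$. Our results remove the loss incurred by that estimate.

### 4.2 The $\alpha=2$ Case: A Two-Sided Variance-Based Bound

For discrete outputs, $V_2(S;W)=\sum_w\sqrt{\mathrm{Var}_S[P_{W|S}(w|S)]}$. In this case we obtain small constants at every budget.

**Theorem 4.1.** *For every problem, algorithm and $k\ge1$,*

$$\overline{\mathrm{gen}}\le\Delta_k+\sup_{\mathbf w\in\mathcal W^k}\sqrt{\frac{\mathrm{Var}[F_{\mathbf w}]}{k}}\;V_2(S;W), \tag{5}$$

*whenever the quantities on the right are finite. If $\ell$ takes values in $[0,1]$, then for all $v\ge0$ and $k=1+\lfloor v^2\rfloor$,*

$$\Delta_k\le G_2(v)\le\Delta_k+\frac{\min\{v,1\}}{2\sqrt n}. \tag{6}$$

The proof is in Appendix E. The case $k=1$ of (5) gives the earlier variance-based bound $\sigma V_2/\sqrt n$ (Anonymous, Theorem 4.1).

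### 4.3 The $\alpha=\infty$ Case: Maximal Leakage

The proof of (3) uses the budget only through the inequality $U_\alpha\le4k^{1/p}$. Thus (3) also holds for every algorithm with $I_\alpha(S;W)\le\ln k$, under the same conditions on $\ell$ and $d$. Lemma 2.1 supplies the matching lower bound.

At $\alpha=\infty$, Sibson's information is maximal leakage. Leaking $\ln k$ nats therefore permits, to first order, the same overfitting as choosing among $k$ hypotheses fixed in advance.

## 5 SLOW GROWTH OF THE PROFILE: THE SOURCE OF THE SHARP CONSTANT

To make the second term of (2) negligible, the list must be longer than $V_\alpha^p$ by a large factor. The lower bound, however, uses a list of length only about $V_\alpha^p$. The next theorem shows that this difference hardly matters.

**Theorem 5.1.** *Suppose $\ell$ takes values in $[0,1]$. Let $d$ be a positive integer with $\theta:=2(10+\ln d)/d\le1$. Then for all integers $m\ge k\ge40^d$,*

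$$\Delta_m+\frac{d^2}{n}\le\Big(\frac mk\Big)^{\theta}\Big(\Delta_k+\frac{d^2}{n}\Big). \tag{7}$$

*Proof Sketch.* Half the entries of a long list are rarely the maximizer. The event that such an entry wins by more than $2d/n$ stays rare after any $d$ data points are fixed. Events with this property are destroyed by resampling a small fraction of the data. On the other hand, that resampling costs the old maximizer only the same small fraction of its expected value. The expected winning margins of these entries therefore have a small sum, and one entry can be deleted cheaply. Appendix F gives the complete proof. $\square$

The noise sensitivity used here is the phenomenon of global hypercontractivity, due to Keevash et al. (2019) and sharpened by Keller et al. (2023). Appendix B includes a direct proof of the form we need. Studying a maximum by perturbing the randomness and following the maximizer is in the spirit of Chatterjee (2014).

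## 6 EXAMPLES

The first example measures the gain over (1) and (4). The second tests the error terms of Theorem 3.2.

### 6.1 COMPARISON WITH EARLIER BOUNDS

Let $z=(z_0,z_1,\dots)$ have independent Bernoulli coordinates, with mean $1/2$ for $z_0$ and mean $q=n^{-1/2}$ for the others. For $w=(b,j)\in\{0,1\}\times\{1,2,\dots\}$, let $\ell(w,z)=(bz_0+1-z_j)/2$.

The Bernstein maximal inequality (Boucheron et al., 2013, Chapter 2) gives

$$2\Delta_k\le\frac1{2\sqrt n}+\sqrt{\frac{2q\ln k}{n}}+\frac{\ln k}{3n}.$$

Choose $v$ with $\ln(1+v^2)=\sqrt n$. Then (6) gives $G_2(v)\le2/\sqrt n$. At this budget, the bound (1) with $\alpha=2$ is at least $v/(4\sqrt n)$, which diverges, and (4) is of order $n^{-1/4}$. Uniform convergence fails, because $\sup_wX_w\ge(1-q)/2$ almost surely.

### 6.2 NECESSITY OF THE ERROR TERMS

Let $z=(z_1,z_2,\dots)$ have i.i.d. Bernoulli$(q)$ coordinates, and let $\ell(w,z)=1-z_w$. Then $X_w=B_w/n-q$, where the $B_w$ are independent Binomial$(n,q)$ variables. Take $k\ge2^p$ and $v=1+k^{1/p}$.

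Among the first $km$ hypotheses, output a uniform choice from the $m$ with largest $X_w$, breaking ties uniformly. Then $r\le k$, so $U_\alpha\le k^{1/p}$ and $V_\alpha\le v$. Letting $m\to\infty$ shows that $G_\alpha(v)$ is at least the mean of the upper $1/k$ fraction of the law of $X_1$.

**The multiplicative term.** Take $q=1/2$. Let $N_1,N_2,\dots$ be independent standard Gaussians, and define $b_k$ by $\mathbb P(N_1>b_k)=1/k$. The central limit theorem and uniform integrability give

$$\liminf_{n\to\infty}\frac{G_\alpha(v)}{\Delta_k}\ge\frac{\mathbb E[N_1\mid N_1>b_k]}{\mathbb E\max_{j\le k}N_j}.$$

As $k\to\infty$, the numerator is $b_k+(1+o(1))/b_k$ and the denominator is $b_k+(\gamma+o(1))/b_k$, where $\gamma$ is Euler's constant (Resnick, 1987). The ratio is $1+(1-\gamma+o(1))/(2\ln k)$.

For fixed $\alpha$, Theorem 3.2 with $d=\lfloor\log_{40}k\rfloor$ has $\varepsilon_d=O((\ln\ln k)^2/\ln k)$. Its relative error is therefore optimal up to a factor of order $(\ln\ln k)^2$.

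**The additive term.** Choose $q$ so that $\mathbb P(B_1\ge1)=1/k$. Then $1/k\le nq\le1/(k-1)$. The upper-tail mean equals $(k-1)q$, so $nG_\alpha(v)\ge1-1/k$. Meanwhile,

$$n\Delta_k\le\mathbb P\big(\max_{j\le k}B_j\ge1\big)+k\,\mathbb E(B_1-1)_+\le1-\Big(1-\frac1k\Big)^k+\frac1{k-1}.$$

The right side tends to $1-1/e$. Any bound with leading factor below $e/(e-1)$ thus needs an additive term of order $1/n$.

## 7 CONCLUSION AND FUTURE WORK

On every bounded problem, a large $V_\alpha$ budget permits the same overfitting as a free choice among about $V_\alpha^{\alpha'}$ hypotheses, up to a factor $1+\varepsilon$ and an additive $O(1/n)$.

This optimality concerns bounds that see the algorithm through its budget. Bounds that use further properties of the algorithm, such as individual-sample or conditional information, can be smaller for a particular algorithm. The constants in Theorem 3.2 are large, so Theorems 3.1 and 4.1 are preferable at moderate budgets. Two questions remain:

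- **The Exact Relative Error:** Can the factor $(\ln\ln k)^2$ be removed?
- **Conditional Measures:** Is there a comparable characterization under a budget on supersample versions of $V_\alpha$?

## REFERENCES

Anonymous. One measure, many bounds: Bridging TV, variance, and mutual information. Manuscript.

A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Bu, S. Zou, V. Veeravalli. Tightening mutual information based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

Y. Chu, M. Raginsky. A unified framework for information-theoretic generalization bounds. *NeurIPS*, 2023.

E. Clerico, A. Shidani, G. Deligiannidis, A. Doucet. Chained generalisation bounds. arXiv:2203.00977, 2022.

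A. De, S. Nadimpalli, R. O'Donnell, R. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

A. Esposito, M. Gastpar, I. Issa. Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Trans. Inf. Theory*, 2021.

P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.

J. Jiao, Y. Han, T. Weissman. Dependence measures bounding the exploration bias for general measurements. *ISIT*, 2017.

P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. arXiv:1906.05568, 2019.

N. Keller, N. Lifshitz, O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

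J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

Y. Liu, Y. Fan, D. Gündüz. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.

M. M. Mojahedian, S. Beigi, A. Gohari, M. H. Yassaee, M. R. Aref. A correlation measure based on vector-valued $L_p$-norms. *IEEE Trans. Inf. Theory*, 2019.

M. H. Momeni Hamaneh, M. M. Mojahedian, M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

S. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

M. Sefidgaran, A. Gohari, G. Richard, U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *COLT*, 2022.

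T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

S. Verdú. $\alpha$-mutual information. *ITA*, 2015.

A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A PROOF OF THEOREM 3.1

Write $V=V_\alpha(S;W)$. If $V=0$, then $S$ and $W$ are independent and $\overline{\mathrm{gen}}=0\le\Delta_k$. Otherwise, define

$$a(w)=\|r(\cdot,w)-1\|_\alpha,\qquad \pi(dw)=\frac{a(w)}{V}\,P_W(dw).$$

Then $\pi$ is a probability measure. Draw $W_2,\dots,W_k$ i.i.d. from $\pi$, independently of $(S,W)$. Let $P$ be the resulting joint law, and let $Q$ be the product of its marginals, so that $dP/dQ=r(S,W)$.

For the list $(W,W_2,\dots,W_k)$, write $F=T+h_1$ with $T=F_{(W_2,\dots,W_k)}$. We have $X_W\le F$. The variable $T$ does not involve $W$, so $\mathbb E_PT=\mathbb E_QT$. Hence

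$$\overline{\mathrm{gen}}\le\mathbb E_PF=\mathbb E_QF+\mathbb E_Q[(r-1)h_1]. \tag{8}$$

Under $Q$ the list is independent of $S$, so $\mathbb E_QF\le\Delta_k$. Hölder's inequality in $S$ and the definition of $\pi$ give

$$\mathbb E_Q|(r-1)h_1|\le\mathbb E\big[a(W)\|h_1\|_p\big]=V\,\mathbb E_{\mathbf w\sim\pi^{\otimes k}}\|h_1\|_p .$$

This is finite, which also justifies (8). All $k$ entries now have the same law. For $p<\infty$, Jensen's inequality and symmetry yield

$$\mathbb E_{\pi^{\otimes k}}\|h_1\|_p\le\Big(\frac1k\,\mathbb E_{\pi^{\otimes k}}\,\mathbb E_S\sum_{j}|h_j|^p\Big)^{1/p}\le k^{-1/p}\,\Gamma_{k,p}.$$

The last step uses the fact that at most one $h_j$ is nonzero. For $p=\infty$, use $\|h_1\|_\infty\le\Gamma_{k,\infty}$ directly. Substitution into (8) proves (2). $\square$

## B AUXILIARY LEMMAS

The first lemma is a consequence of the classical strong converse inequality (see Y. Liu et al., 2026).

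**Lemma B.1.** *Let $\alpha>1$ and $U=\min\{U_\alpha(S;W),U_\alpha(W;S)\}<\infty$. Let $P$ be the law of $(S,W,R)$, where $R$ is independent of $(S,W)$, and let $Q=P_S\otimes P_W\otimes P_R$. Every event $A$ satisfies*

$$P(A)\le2\sqrt U\,Q(A)^{1/(2p)}.$$

*Proof.* For almost every $w$ we have $\mathbb E_Sr(S,w)=1$. Hölder's and Markov's inequalities then give

$$\mathbb E_S[r\mathbf 1\{r>t\}]\le\|r(\cdot,w)\|_\alpha\,t^{-1/p}.$$

Integrate over $w$, and repeat the argument with $S$ and $W$ exchanged. This gives $P(r>t)\le Ut^{-1/p}$, and so $P(A)\le Ut^{-1/p}+tQ(A)$.

Put $x=U^pQ(A)$. The claim is immediate if $x=0$ or $x\ge1$. Otherwise, the choice $t=U^px^{-1/2}$ gives $P(A)\le x^{1/(2p)}+x^{1/2}\le2x^{1/(2p)}$. $\square$

The second lemma uses the stopping argument of Hoffmann-Jørgensen (1974), in a one-sided form.

**Lemma B.2.** *Suppose $\ell$ takes values in $[0,1]$. For any list $\mathbf w$, the variable $Y=F_{\mathbf w}-X_{w_1}$ satisfies*

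$$\|Y\|_2\le5\big(\mathbb EF_{\mathbf w}+\tfrac1n\big),\qquad\|Y\|_p\le5p\big(\mathbb EF_{\mathbf w}+\tfrac1n\big)\quad(1\le p<\infty).$$

*Proof.* Let $f=\mathbb EF_{\mathbf w}=\mathbb EY$. Since $Y\ge0$, we may assume $f>0$. Define

$$\xi_i=\tfrac1n\big(L_\mu(w_j)-\ell(w_j,Z_i)\big)_j,\qquad R_t=\sum_{i\le t}\xi_i,\qquad\Phi(x)=\max_jx_j-x_1.$$

The function $\Phi$ is nonnegative, convex and subadditive. Moreover $\Phi(\xi_i)\le2/n$ and $\Phi(R_n)=Y$. Thus $\Phi(R_t)$ is a nonnegative submartingale. By Doob's inequality, $\Phi^*=\max_{t\le n}\Phi(R_t)$ exceeds $2f$ with probability at most $1/2$.

Put $b=2f+2/n$, fix an integer $j\ge0$, and let $\tau$ be the first time at which $\Phi(R_t)>jb$. On $\{\tau\le n\}$ we have $\Phi(R_\tau)\le jb+2/n$. For $\Phi^*$ to exceed $(j+1)b$, some $t>\tau$ must therefore satisfy $\Phi(R_t-R_\tau)>2f$. Given the past, this has probability at most $1/2$. Induction gives $\mathbb P(Y>jb)\le\mathbb P(\Phi^*>jb)\le2^{-j}$.

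So $Y/b$ is stochastically dominated by the geometric variable $N=\lceil E/\ln2\rceil$, where $E$ is standard exponential. Finally, $\|N\|_2=\sqrt6\le5/2$ and $\|N\|_p\le1+p/\ln2\le5p/2$. $\square$

For the third lemma, recall the orthogonal Hoeffding decomposition $g=\sum_{A\subseteq[n]}g_A$. Each $g_A$ depends only on $Z_A$ and integrates to zero in each coordinate of $A$.

Let $S'$ be obtained from $S$ by independently keeping each coordinate with probability $\rho$ and otherwise resampling it. The pair $(S,S')$ is exchangeable. The operator $T_\rho g(S')=\mathbb E[g(S)\mid S']$ satisfies $T_\rho g=\sum_A\rho^{|A|}g_A$ (O'Donnell, 2014, Chapter 8).

**Lemma B.3** (cf. Keevash et al., 2019). *Let $H\subseteq\mathcal Z^n$ satisfy $\mathbb P((z_I,Z_{I^c})\in H)\le\delta$ for all $|I|\le d$ and all $z_I$. If $g$ is bounded and vanishes outside $H$, then*

$$\|T_\rho g\|_2^2\le\big(3^d\sqrt\delta+\rho^{2d}\big)\|g\|_2^2 .$$

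*Proof.* Throughout, $A$ and $B$ range over sets of size at most $d$. Put

$$\varphi=\sum_Ag_A,\qquad\psi_I=\sum_{A\cap B=I}g_Ag_B,\qquad\text{so that }\ \varphi^2=\sum_{|I|\le d}\psi_I.$$

Fix $I$, condition on $Z_I$, and write $a_A=\mathbb E[g_A^2\mid Z_I]$. We use three facts about the terms of $\psi_I$.

- The two factors of a term are conditionally independent, so $\mathbb E[g_A^2g_B^2\mid Z_I]=a_Aa_B$.
- Terms with different symmetric differences $A\triangle B$ are conditionally orthogonal. To see this, integrate over a coordinate that lies in just one of the two symmetric differences.
- Each symmetric difference has size at most $2(d-|I|)$, so it arises from at most $4^{d-|I|}$ pairs.

By orthogonality, and Cauchy–Schwarz within each group of terms,

$$\mathbb E[\psi_I^2\mid Z_I]\le4^{d-|I|}\sum_{A\cap B=I}a_Aa_B\le4^{d-|I|}\Big(\sum_{A\supseteq I}a_A\Big)^2.$$

Conditional Cauchy–Schwarz and the assumption on $H$ now give $\mathbb E[\psi_I\mathbf 1_H]\le\sqrt\delta\,2^{d-|I|}\sum_{A\supseteq I}\|g_A\|_2^2$. Since $\sum_{I\subseteq A}2^{d-|I|}=2^d(3/2)^{|A|}\le3^d$, summing over $I$ yields

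$$\|\varphi\mathbf 1_H\|_2^2\le3^d\sqrt\delta\,\|\varphi\|_2^2.$$

Because $g$ vanishes outside $H$, we have $\|\varphi\|_2^2=\langle g,\varphi\mathbf 1_H\rangle\le\|g\|_2\|\varphi\mathbf 1_H\|_2$. Hence $\|\varphi\|_2^2\le3^d\sqrt\delta\,\|g\|_2^2$. The lemma follows from $\|T_\rho g\|_2^2\le\|\varphi\|_2^2+\rho^{2d}\|g\|_2^2$. $\square$

## C PROOF OF THEOREM 3.2

The converse follows from Lemma 2.1, since $1+k^{1/p}\le v$. For the upper bound we use Theorem 5.1, whose proof relies only on Appendix B.

Put $D_l=\Delta_l+d^2/n$. The condition $\varepsilon_d\le1$ implies $\theta=2(10+\ln d)/d\le1/(8p)$. Since $v\ge3$, the quantity $U$ in Lemma B.1 satisfies

$$U\le1+v\le2(v-1)\le2(2k)^{1/p}\le4k^{1/p}.$$

**Step 1: The output rarely beats a long independent list.** Draw $W_1,W_2,\dots$ i.i.d. from $P_W$, independently of $(S,W)$, and set $M_l=\max_{i\le l}X_{W_i}(S)$.

Under the product law $Q$, the hypotheses $W,W_1,\dots,W_l$ are i.i.d. given $S$. So $Q(X_W>M_l)\le1/(l+1)$, and Lemma B.1 gives

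$$P(X_W>M_l)\le4(k/l)^{1/(2p)}. \tag{9}$$

**Step 2: Decompose over list lengths.** Let $m=\lceil kd^{4p}\rceil$ and $m_j=2^jm$. By (9), almost surely $X_W\le M_{m_j}$ for some $j$. Telescoping up to the first such $j$ gives

$$X_W\le M_m+\sum_{j\ge0}(M_{m_{j+1}}-M_{m_j})\,\mathbf 1\{X_W>M_{m_j}\}. \tag{10}$$

The $j$th increment lies between $0$ and $M_{m_{j+1}}-X_{W_1}$. Apply Lemma B.2 conditionally on the list, and then Theorem 5.1. This bounds the $L_2(P)$ norm of the increment by $5D_{m_{j+1}}\le5\cdot2^{(j+1)\theta}D_m$.

By (9), the $j$th indicator has $L_2(P)$ norm at most $(2/d)\,2^{-j/(4p)}$. Take expectations in (10), using $\mathbb EM_m\le\Delta_m$ and Cauchy–Schwarz:

$$\overline{\mathrm{gen}}+\frac{d^2}n\le D_m\Big(1+\frac{10}{d}\sum_{j\ge0}2^{(j+1)\theta-j/(4p)}\Big)\le D_m\Big(1+\frac{180p}{d}\Big).$$

Here the series is at most $2^{1/8}/(1-2^{-1/(8p)})\le18p$, because $1-2^{-x}\ge x/2$ on $[0,1]$.

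**Step 3: Return to length $k$.** Since $m\le kd^{5p}$, Theorem 5.1 gives $D_m\le d^{5p\theta}D_k$. Therefore

$$\overline{\mathrm{gen}}+\frac{d^2}n\le D_k\exp\Big(\frac{10p}{d}\big[(10+\ln d)\ln d+18\big]\Big)\le D_k\,e^{\varepsilon_d/2}\le(1+\varepsilon_d)D_k.$$

Subtracting $d^2/n$ proves (3). $\square$

## D PROOFS OF COROLLARIES 3.1 AND 3.2

**Corollary 3.1.** For $k\ge2$, the top gap of a list is at most $(F_{\mathbf w}-X_{w_1})+(F_{\mathbf w}-X_{w_2})$. Lemma B.2 therefore gives $\Gamma_{k,p}\le10p(\Delta_k+1/n)$.

If $v>1$, Theorem 3.1 gives $G_\alpha(v)\le\Delta_k+\Gamma_{k,p}$. If $v\le1$, fix $w_0$ and apply (1) to the loss $\ell(w,z)-\ell(w_0,z)$, which has the same generalization error. This gives $G_\alpha(v)\le v\Gamma_{2,p}$. The upper bound follows in both cases.

For the lower bound, run the rule of Lemma 2.1 with probability $\lambda=v/(1+k^{1/p})\le1$, and otherwise output a fixed hypothesis. This multiplies both $\overline{\mathrm{gen}}$ and

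$$V_\alpha(S;W)=\sum_w\|P_{W|S}(w|\cdot)-P_W(w)\|_\alpha$$

by $\lambda$, so the budget is met. Since $k^{1/p}\le2\max\{v,1\}$, we have $\lambda\ge\min\{v,1\}/3$. $\square$

**Corollary 3.2.** The converse again follows from Lemma 2.1. For the upper bound, assume $\sigma>0$ and center the loss so that $L_\mu(w)=0$ for all $w$. This does not change $X_w$. Let $\ell^B$ be the loss clipped to $[-B,B]$, where

$$B=2\sigma\sqrt{p\ln(n(1+v))}\ge2\sigma\sqrt p.$$

For any algorithm within the budget, Lemma B.1 and the subgaussian tail bound give

$$P(|\ell(W,Z_i)|>t)\le2\sqrt{2(1+v)}\,e^{-t^2/(4p\sigma^2)}.$$

Integrating over $t\ge B$ and using $1+v\ge4$,

$$\mathbb E_P|(\ell-\ell^B)(W,Z_i)|\le2\sqrt{2(1+v)}\,e^{-B^2/(4p\sigma^2)}\,\sigma\sqrt{\pi p}\le\frac{3\sigma\sqrt p}{n}.$$

The same estimate holds under the product law. Clipping thus changes the generalization error of any such algorithm by at most $3B/n$.

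Applying this to the rules of Lemma 2.1 for $\ell^B$ shows that the profile of $\ell^B$ at $k$ is at most $\Delta_k+3B/n$. Theorem 3.2, rescaled to a range of length $2B$, now gives

$$\overline{\mathrm{gen}}\le(1+\varepsilon_d)\Big(\Delta_k+\frac{3B}n\Big)+\frac{2B\varepsilon_dd^2}{n}+\frac{3B}n\le(1+\varepsilon_d)\Delta_k+\frac{3B\varepsilon_dd^2}{n}.$$

The last step uses $\varepsilon_d\le1$ and $\varepsilon_dd^2\ge9$. $\square$

## E PROOF OF THEOREM 4.1

Use the notation of Appendix A with $\alpha=2$, and assume $V>0$. For $a(w)>0$, let $u_w=(r(\cdot,w)-1)/a(w)$. Each $u_w$ has mean zero and norm one in $L_2(P_S)$. Moreover,

$$\int u_w\,\pi(dw)=\frac1V\int(r(\cdot,w)-1)\,P_W(dw)=0.$$

For $\mathbf w\sim\pi^{\otimes k}$, the average $\bar u=\frac1k\sum_ju_{w_j}$ therefore satisfies $\mathbb E\|\bar u\|_2^2=1/k$. Since $F_{\mathbf w}$ is symmetric in the entries of the list,

$$\overline{\mathrm{gen}}-\Delta_k\le\mathbb E_Q[(r-1)F]=V\,\mathbb E_{\pi^{\otimes k}}\langle u_{w_1},F_{\mathbf w}\rangle=V\,\mathbb E_{\pi^{\otimes k}}\langle\bar u,\,F_{\mathbf w}-\mathbb E_SF_{\mathbf w}\rangle.$$

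Cauchy–Schwarz proves (5).

If $\ell$ takes values in $[0,1]$, changing one data point changes $F_{\mathbf w}$ by at most $1/n$. The Efron–Stein inequality gives $\mathrm{Var}[F_{\mathbf w}]\le1/(4n)$. For $k=1+\lfloor v^2\rfloor$ we have $v/\sqrt k\le\min\{v,1\}$, which proves the upper bound in (6). The lower bound follows from Lemma 2.1 and $\sqrt{k-1}\le v$. $\square$

## F PROOF OF THEOREM 5.1

The condition $\theta\le1$ forces $d\ge20$. Fix a list of length $l\ge40^d$, and write $X_j=X_{w_j}$, $F=\max_jX_j$ and $f=\mathbb EF$. Let $J(S)$ be a maximizing index, chosen by a fixed tie-breaking rule.

Relabel the entries so that $q_j=\mathbb P(J=j)$ is nonincreasing, and let $\mathcal L=\{j:l/2<j\le l\}$. Then $|\mathcal L|\ge l/2$, $1\notin\mathcal L$, and $q_j\le2/l$ for $j\in\mathcal L$.

Here $h_j=(X_j-\max_{i\ne j}X_i)_+$, so $h_j>0$ implies $J=j$. Set

$$g_j=(h_j-2d/n)_+,\qquad\rho=d^{-1/d}.$$

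**Step 1: Large margins are noise sensitive.** Changing one data point changes $h_j$ by at most $2/n$. So if $|I|\le d$ and $g_j(z_I,Z_{I^c})>0$, then $h_j(S)>0$ and $J(S)=j$.

For $j\in\mathcal L$, the set $\{g_j>0\}$ thus satisfies the assumption of Lemma B.3 with $\delta=2/l$. We have $3^d\sqrt{2/l}\le\sqrt2\cdot2^{-d}\le\sqrt2/d^2$ and $\rho^{2d}=1/d^2$. Hence $\|T_\rho g_j\|_2\le(2/d)\|g_j\|_2$.

The $g_j$ have disjoint supports, and $0\le g_j\le F-X_1$ for $j\neq1$. Two applications of Cauchy–Schwarz, followed by Lemma B.2, give

$$\sum_{j\in\mathcal L}\mathbb E\big[g_j(S)\mathbf 1\{J(S')=j\}\big]\le\frac2d\sum_{j\in\mathcal L}\|g_j\|_2\sqrt{q_j}\le\frac2d\|F-X_1\|_2\le\frac{10}d\Big(f+\frac1n\Big). \tag{11}$$

**Step 2: The noisy maximizer loses little.** Each $X_j$ is a centered sum over the data points, so $\mathbb E[X_j(S)\mid S']=\rho X_j(S')$. Consequently,

$$\mathbb E\big[F(S)-X_{J(S')}(S)\big]=(1-\rho)f.$$

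The variable inside this expectation is nonnegative, and it is at least $h_j(S)$ whenever $J(S')\ne j$. At most one $h_j(S)$ is nonzero, so

$$\sum_{j\in\mathcal L}\mathbb E\big[g_j(S)\mathbf 1\{J(S')\ne j\}\big]\le(1-\rho)f\le\frac{\ln d}{d}\,f. \tag{12}$$

**Step 3: Delete one entry.** Pointwise, $\sum_{j\in\mathcal L}h_j\le2d/n+\sum_{j\in\mathcal L}g_j$. Adding (11) and (12), and using $f\le\Delta_l$, we obtain

$$\sum_{j\in\mathcal L}\mathbb Eh_j\le\frac{10+\ln d}{d}\,\Delta_l+\frac{2d+10/d}{n}\le\frac\theta2\,D_l,\qquad\text{where }D_l=\Delta_l+\frac{d^2}n.$$

Some $j\in\mathcal L$ therefore has $\mathbb Eh_j\le\theta D_l/l$. Deleting this entry gives $\Delta_{l-1}\ge f-\theta D_l/l$. Taking the supremum over lists,

$$D_{l-1}\ge\Big(1-\frac\theta l\Big)D_l\ge\Big(1-\frac1l\Big)^\theta D_l,$$

where the last step uses $0<\theta\le1$. Multiplying these inequalities for $l=k+1,\dots,m$ gives $D_k\ge(k/m)^\theta D_m$, which is (7). $\square$
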